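# A short proof of second order convergence for a Crank-Nicolson scheme in parabolic optimal control

Claude

*Autonomous unpublished manuscript*

## Abstract

Apel and Flaig proved an error bound of order $h^2+\tau^2$, uniformly over the time nodes, for a staggered Crank-Nicolson discretization of the unconstrained distributed control of the heat equation. We give a short proof of this bound with the same norms and the same solution-dependent constants. The assumptions are also theirs: a sufficiently regular solution and a second order Ritz projection, as for linear finite elements on a convex domain. We merge the discrete state and adjoint state into one sequence that satisfies a three-term recurrence. Two telescoping sums show that this recurrence is stable with constant 3, and one Taylor formula bounds its residual. A variant of the argument covers their other two schemes, as well as variable time steps whose squares have total variation $\mathcal O(\tau^2)$.

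## 1 Introduction

The contribution of this paper is a simpler proof of the main convergence theorem of Apel and Flaig [1, Theorem 3.2]. That theorem concerns the problem

$$
\min\int_0^T \frac12\|y-y_d\|^2+\frac\nu2\|u\|^2\,\mathrm dt,\qquad y'+Ay=u,\qquad y(0)=0. \tag{1}
$$

Here $\nu>0$, a prime denotes the time derivative, and $\|\cdot\|$ is the norm of $L^2(\Omega)$ on a bounded Lipschitz domain $\Omega$. The operator is $A=-\Delta$ with homogeneous Dirichlet or Neumann conditions. The scheme approximates the state at the time nodes and the adjoint state at the midpoints. For sufficiently regular solutions on convex domains, the theorem bounds the $L^2(\Omega)$ error at each of these times by $\mathcal O(h^2+\tau^2)$.

The proof in [1] treats three errors separately. The state error is estimated for a given control, and the adjoint error for a given state. The control error is then estimated in a space-time $L^2$ norm, following Meidner and Vexler [11]. This last part uses the continuous and discrete reduced cost functionals, their first and second derivatives, auxiliary discrete solutions and an interpolation operator in time. We know of no other proof for this scheme. Related Petrov-Galerkin schemes with control constraints are analyzed by Meidner and Vexler [12] and by von Daniels, Hinze and Vierling [3], whose main estimates are in $L^2$ with respect to time.

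Our proof needs none of these auxiliary objects and no estimate for the control. It consists of one stability lemma and one consistency lemma, each of which treats the state and the adjoint state at once.

Several ingredients are well known:

- The Ritz splitting is due to Wheeler [14], and the Crank-Nicolson energy argument is in [13, Theorem 1.6].
- Testing the state and adjoint equations against each other is the usual way to exploit convexity, see for instance [3, Lemma 5.1].
- Scaling the adjoint state by $\nu^{-1/2}$ is common. Garai [4] combines it with an energy identity for the continuous system.
- Hager [6] derives maximum norm errors from summed residuals in the control of ordinary differential equations.
- The stability of coupled parabolic optimality systems is studied directly in [10] for a leapfrog scheme and in [8, 9] for space-time finite elements.

What we add is the treatment of the scheme of [1] as a single recurrence, and a stability bound for it with an absolute constant.

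Section 2 derives the recurrence and Section 3 proves the theorem. Section 4, which is not needed for that proof, treats variable time steps and the other two schemes of [1]. All references to [1] are to the preprint; we have not compared the journal version.

## 2 Time discretization

### 2.1 Crank-Nicolson

From now on $y$, $u$ and $p$ denote the optimal state, control and adjoint state. They satisfy $u=p/\nu$ and

$$
y'+Ay=\frac p\nu,\quad y(0)=0,\qquad\qquad p'-Ap=y-y_d,\quad p(T)=0. \tag{2}
$$

Let $V=H_0^1(\Omega)$ or $V=H^1(\Omega)$, according to the boundary condition. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ product and put $a(v,\chi)=(\nabla v,\nabla\chi)$. Let $V_h\subset V$ be the finite element space and $\Pi_h$ the $L^2$ projection onto it. The symmetric positive semidefinite operator $A_h$ on $V_h$ is defined by $(A_hv,\chi)=a(v,\chi)$ for all $\chi\in V_h$.

Put $\tau=T/N$ and $t_j=j\tau$. The scheme (OC CN1) of [1], with the control eliminated, seeks $Y_i,P_{i-\frac12}\in V_h$ such that

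$$
\left.
\begin{aligned}
Y_i-Y_{i-1}+\frac\tau2A_h(Y_i+Y_{i-1})&=\frac\tau\nu P_{i-\frac12},\\
P_{i+\frac12}-P_{i-\frac12}-\frac\tau2A_h\big(P_{i+\frac12}+P_{i-\frac12}\big)&=\omega_i\big(Y_i-\Pi_hy_d(t_i)\big)
\end{aligned}
\right\}\tag{OC CN1}
$$

for $i=1,\dots,N$. Here $Y_0=0$ and $P_{N+\frac12}=0$, and the weights are $\omega_i=\tau$ for $i<N$ and $\omega_N=\tau/2$. As observed in [1], this is a Störmer-Verlet method [7].

### 2.2 One recurrence

Put $\gamma=\nu^{-1/2}$ and $q=\gamma p$. Then (2) reads

$$
y'+Ay=\gamma q,\qquad q'-Aq=\gamma y-\gamma y_d. \tag{3}
$$

We number nodes and midpoints consecutively and count the final time twice:

$$
s_k=t_{k/2}\quad(0\le k\le 2N),\qquad s_{2N+1}=T,\qquad \delta_k=s_{k+1}-s_k,\qquad w_k=\delta_{k-1}+\delta_k .
$$

Thus $\delta_k=\tau/2$ and $w_k=\tau$, except that $\delta_{2N}=0$ and $w_{2N}=\tau/2$. For $0\le k\le 2N+1$ we define:

| | discrete value $Z_k$ | exact value $z_k$ | datum $f_k$ | sign $\sigma_k$ |
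|---|---|---|---|---|
| $k$ even | $Y_{k/2}$ | $y(s_k)$ | $-\gamma y_d(s_k)$ | $-1$ |
| $k$ odd | $\gamma P_{k/2}$ | $q(s_k)$ | $0$ | $+1$ |

Both $Z$ and $z$ vanish at $k=0$ and $k=2N+1$. For any sequence $e$ in $V_h$ with $e_0=e_{2N+1}=0$, let

$$
(Le)_k=e_{k+1}-e_{k-1}+\sigma_kA_h(\delta_ke_{k+1}+\delta_{k-1}e_{k-1})-\gamma w_ke_k,\qquad k=1,\dots,2N. \tag{4}
$$

Because $e_{2N+1}=0$, we have for all these $k$, including the last,

$$
\delta_ke_{k+1}+\delta_{k-1}e_{k-1}=\frac\tau2(e_{k+1}+e_{k-1}). \tag{5}
$$

Hence (OC CN1) is equivalent to

$$
(LZ)_k=w_k\Pi_hf_k,\qquad k=1,\dots,2N. \tag{6}
$$

The odd rows are the state equations, and the even rows are $\gamma$ times the adjoint equations. Sums and maxima over $k$ run from $1$ to $2N$ unless indicated otherwise.

## 3 Error analysis for constant time step size

As in [1] we assume

$$
y,p\in H^3((0,T),L^2(\Omega))\cap H^2((0,T),H^2(\Omega)). \tag{7}
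$$

Then $y_d=y-p'+Ap$ is continuous in time, and (2) and the boundary conditions hold for every $t$.

The space discretization enters only through a linear map $R_h:V\cap H^2(\Omega)\to V_h$ with

$$
a(R_hv-v,\chi)=0\quad\forall\chi\in V_h,\qquad \|R_hv-v\|\le c_Rh^2\|v\|_{H^2}. \tag{8}
$$

For completeness we recall the Aubin-Nitsche argument that provides it.

**Lemma 3.1.** *Let $\Omega\subset\mathbb R^d$, $d\le3$, be a convex polytope, and let $V_h$ consist of continuous linear elements on a shape regular triangulation of mesh size $h$. Then (8) holds with $c_R$ depending only on $\Omega$ and the shape regularity.*

*Proof.* Define $R_hv$ by the first relation in (8). In the Neumann case require also that $\rho=v-R_hv$ has mean value zero. We use two standard facts. The nodal interpolant satisfies $\|\nabla(v-I_hv)\|\le ch\|v\|_{H^2}$ [2, Section 4.4]. By convexity there is $\phi\in V\cap H^2(\Omega)$ with $a(\phi,\cdot)=(\rho,\cdot)$ on $V$ and $\|\phi\|_{H^2}\le c\|\rho\|$ [5, Section 3.2]. Galerkin orthogonality now gives

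$$
\|\rho\|^2=a(\phi-I_h\phi,\rho)\le\|\nabla(\phi-I_h\phi)\|\,\|\nabla(v-I_hv)\|\le c^3h^2\|\rho\|\,\|v\|_{H^2}.\qquad\square
$$

In what follows, the constant hidden in $\lesssim$ depends only on $T$, $\nu$ and $c_R$.

**Theorem 3.2** (Apel and Flaig). *Assume that*

- *the solution of (2) has the regularity (7),*
- *the finite element space satisfies (8), for example as in Lemma 3.1.*

*Then (OC CN1) has a unique solution for every $\tau=T/N$, and for $i=1,\dots,N$*

$$
\|Y_i-y(t_i)\|+\|P_{i-\frac12}-p(t_{i-\frac12})\|\lesssim C_1h^2+C_2\tau^2,
$$

*where*

$$
\begin{aligned}
C_1&=\int_0^T\|y'\|_{H^2}+\|p'\|_{H^2}\,\mathrm dt,\\
C_2&=\int_0^T\|y'''\|+\|Ay''\|+\|p'''\|+\|Ap''\|+\|u''\|\,\mathrm dt+\|p''(T)\|+\|Ap'(T)\|.
\end{aligned}
$$

**Remark 3.3.** These are the constants (14) and (15) of [1]. Convexity is not repeated in the statement of the theorem there, but it is the hypothesis under which [1, Lemma 3.1] supplies (8) to the proof. We keep the term $\|u''\|$ only to match [1] and do not use it.

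We prepare the proof with two lemmas.

**Lemma 3.4** (Stability). *Every sequence $e$ in $V_h$ with $e_0=e_{2N+1}=0$ satisfies*

$$
\max_k\|e_k\|\le3\sum_k\|(Le)_k\|.
$$

*Proof.* Put $r=Le$, $E=\max_k\|e_k\|$ and $S=\sum_k\|r_k\|$.

First test (4) with $e_k$. Since $\sigma_{k-1}=-\sigma_k$,

$$
(r_k,e_k)=F_k-F_{k-1}-\gamma w_k\|e_k\|^2,\qquad F_k:=(e_{k+1},e_k)+\sigma_k\delta_k\,a(e_{k+1},e_k).
$$

As $F_0=F_{2N}=0$, summation gives

$$
D:=\gamma\sum_kw_k\|e_k\|^2=-\sum_k(r_k,e_k)\le ES. \tag{9}
$$

Next test (4) with $\sigma_k(e_{k+1}+e_{k-1})$. By (5) the term containing $A_h$ is nonnegative, so

$$
\sigma_k\big(\|e_{k+1}\|^2-\|e_{k-1}\|^2\big)\le\gamma\tau\|e_k\|\big(\|e_{k+1}\|+\|e_{k-1}\|\big)+2E\|r_k\|.
$$

Choose $n$ with $\|e_n\|=E$. If $n$ is even, sum over the odd $k<n$. If $n$ is odd, sum over the even $k>n$. In both cases the left side telescopes to $E^2$, and each product of neighbours occurs at most once on the right. Therefore

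$$
E^2\le\gamma\tau\sum_{k=1}^{2N-1}\frac{\|e_k\|^2+\|e_{k+1}\|^2}{2}+2ES\le D+2ES\le3ES .
$$

The second inequality holds because $\|e_{2N}\|^2$ occurs only once in the sum, in agreement with $w_{2N}=\tau/2$. $\square$

**Lemma 3.5** (Consistency). *Under the assumptions of Theorem 3.2, let $Z$ solve (6) and put $e_k=R_hz_k-Z_k$. Then*

$$
\sum_k\|(Le)_k\|\lesssim C_1h^2+C_2\tau^2 .
$$

*Proof.* By (8) and Green's formula, $A_hR_hz_k=\Pi_hAz_k$. Hence (4) and (6) give

$$
(Le)_k=\Pi_h\big[(R_h-I)(z_{k+1}-z_{k-1}-\gamma w_kz_k)+d_k\big], \tag{10}
$$

where

$$
d_k=z_{k+1}-z_{k-1}+\sigma_kA(\delta_kz_{k+1}+\delta_{k-1}z_{k-1})-w_k(\gamma z_k+f_k).
$$

Write $v=y$ if $k$ is odd and $v=q$ if $k$ is even, so that $z_{k\pm1}=v(s_{k\pm1})$. Note that the intervals $(s_{k-1},s_{k+1})$ with $k$ of one parity are disjoint.

Integrating $y'$ and $q'$ and using $y(0)=q(T)=0$, we get

$$
\max_k\|z_k\|_{H^2}+\sum_k\|z_{k+1}-z_{k-1}\|_{H^2}\lesssim C_1. \tag{11}
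$$

By (8) and $\sum_kw_k\le2T$, the terms with $R_h-I$ in (10) therefore contribute $\lesssim C_1h^2$.

It remains to bound $d_k$. Equation (3) says that $\gamma z_k+f_k=v'(s_k)+\sigma_kAv(s_k)$. Thus $d_k=\Phi(\delta_k)-\Phi(-\delta_{k-1})$, where, with $s=s_k$,

$$
\begin{aligned}
\Phi(\delta)&:=v(s+\delta)-v(s)-\delta v'(s)+\sigma_k\delta A\big(v(s+\delta)-v(s)\big)\\
&\phantom{:}=\delta^2\Big(\tfrac12v''(s)+\sigma_kAv'(s)\Big)+\int_s^{s+\delta}\tfrac12(s+\delta-t)^2v'''(t)+\sigma_k\delta(s+\delta-t)Av''(t)\,\mathrm dt
\end{aligned}
$$

by Taylor's formula. It follows that

$$
\|d_k\|\le|\delta_k^2-\delta_{k-1}^2|\big(\|v''(s_k)\|+\|Av'(s_k)\|\big)+\frac{\tau^2}4\int_{s_{k-1}}^{s_{k+1}}\|v'''\|+\|Av''\|\,\mathrm dt. \tag{12}
$$

The first term vanishes unless $k=2N$, where it equals $\frac{\tau^2}4(\|q''(T)\|+\|Aq'(T)\|)$. Summation yields $\sum_k\|d_k\|\lesssim C_2\tau^2$. $\square$

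*Proof of Theorem 3.2.* By Lemma 3.4 the linear map $L$ on the finite dimensional space $V_h^{2N}$ is injective, so (6) has a unique solution. Lemmas 3.4 and 3.5, together with (8) and (11), give

$$
\|Z_k-z_k\|\le\|e_k\|+\|(R_h-I)z_k\|\lesssim C_1h^2+C_2\tau^2 .
$$

The cases $k=2i$ and $k=2i-1$ are the assertion. $\square$

**Remark 3.6.** The discrete control $P_{i-\frac12}/\nu$ inherits the bound at the midpoints. If $\Pi_hy_d(t_i)$ is replaced by another approximation $y_{d,i}\in V_h$, Lemma 3.4 shows that the additional error is $\lesssim\sum_i\omega_i\|y_{d,i}-\Pi_hy_d(t_i)\|$. For ordinary differential equations with a symmetric positive semidefinite matrix $A$, the proof applies with $R_h=\Pi_h=I$ and without the term $C_1h^2$.

## 4 Variable time step size

### 4.1 The three schemes on a general grid

Let $0=t_0<\dots<t_N=T$ be any grid, with midpoints $t_{i-\frac12}$ and steps $\tau_i=t_i-t_{i-1}$. We put $t_{N+1}=T$, so that $\tau_{N+1}=0$, and define

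$$
\tau=\max_i\tau_i,\qquad\Theta=\sum_{i=1}^N|\tau_{i+1}^2-\tau_i^2|.
$$

Since $\tau_{N+1}=0$, we always have $\Theta\ge\tau^2$. For a sequence $G$, or for the nodal values of a function, let

$$
(BG)_i=\tau_{i+1}(G_{i+1}-G_i)-\tau_i(G_i-G_{i-1}),\qquad i=1,\dots,N,
$$

where the first term is absent for $i=N$. For $0\le\kappa\le\frac14$ consider the scheme

$$
\left.
\begin{aligned}
Y_i-Y_{i-1}+\frac{\tau_i}2A_h(Y_i+Y_{i-1})&=\frac{\tau_i}\nu P_{i-\frac12},\\
P_{i+\frac12}-P_{i-\frac12}-\frac12A_h\big(\tau_{i+1}P_{i+\frac12}+\tau_iP_{i-\frac12}\big)&=\frac{\tau_i+\tau_{i+1}}2G_i+\kappa(BG)_i
\end{aligned}
\right\}\tag{13}
$$

for $i=1,\dots,N$, with $G_i=Y_i-\Pi_hy_d(t_i)$ and $Y_0=P_{N+\frac12}=0$.

On a uniform grid, the values $\kappa=0,\frac14,\frac16$ give the schemes (OC CN1), (OC CN2) and (OC G1) of [1]. On a general grid, $\kappa=\frac14$ gives the scheme of [1, Section 4.1]. The interior adjoint equation is printed there with $+A$; we use the sign that follows from [1, (9)].

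We define $s_k,\delta_k,w_k,Z_k,z_k$ as in Section 2.2, so that now $\delta_{2i-2}=\delta_{2i-1}=\tau_i/2$. The operator $L_\kappa$ belonging to (13) is (4) with $w_ke_k$ replaced by $(We)_k$, where

$$
(We)_{2i-1}=\tau_ie_{2i-1},\qquad (We)_{2i}=\kappa\tau_ie_{2i-2}+\big(\tfrac12-\kappa\big)(\tau_i+\tau_{i+1})e_{2i}+\kappa\tau_{i+1}e_{2i+2}.
$$

The $2N\times2N$ matrix $W$ is symmetric, its entries are nonnegative, and its $k$-th row sum is at most $w_k$. Since $\kappa\le\frac14$, it is diagonally dominant and hence positive semidefinite.

### 4.2 Convergence analysis

**Lemma 4.1.** *On any grid and for $0\le\kappa\le\frac14$, every sequence $e$ in $V_h$ with $e_0=e_{2N+1}=0$ satisfies*

$$
\max_k\|e_k\|\le2(1+\gamma T)\sum_k\|(L_\kappa e)_k\|.
$$

*Proof.* Put $r=L_\kappa e$ and define $E$ and $S$ as before. The proof of (9) did not use (5), so

$$
D:=\gamma\sum_k((We)_k,e_k)\le ES.
$$

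With $b=r+\gamma We$ and $K_i^\pm=I\pm\frac{\tau_i}2A_h$, the recurrence reads

$$
K_i^+e_{2i}=K_i^-e_{2i-2}+b_{2i-1},\qquad K_i^+e_{2i-1}=K_{i+1}^-e_{2i+1}-b_{2i}.
$$

The operators $K_i^\pm$ commute. Since $A_h$ is symmetric positive semidefinite, $(K_i^+)^{-1}$ and $(K_i^+)^{-1}K_i^-$ have norm at most one. Hence

$$
\|e_{2i}\|\le\|e_{2i-2}\|+\|b_{2i-1}\|,\qquad \|e_{2i-1}\|\le\|K_i^+e_{2i-1}\|\le\|K_{i+1}^+e_{2i+1}\|+\|b_{2i}\|.
$$

Iterating from $e_0=0$ and from $e_{2N+1}=0$, we obtain $E\le S+\gamma\sum_k\|(We)_k\|$.

Choose $\xi_k\in V_h$ with $\|\xi_k\|\le1$ and $((We)_k,\xi_k)=\|(We)_k\|$. Then $\sum_k((W\xi)_k,\xi_k)\le\sum_kw_k\le2T$. The Cauchy-Schwarz inequality for the semidefinite form defined by $W$ gives

$$
\gamma\sum_k\|(We)_k\|\le\sqrt{2\gamma TD}\le\sqrt{2\gamma TES}\le\tfrac12E+\gamma TS .
$$

Thus $E\le2(1+\gamma T)S$. $\square$

**Theorem 4.2.** *Assume (7), (8) and $0\le\kappa\le\frac14$. On any grid, (13) has a unique solution, and for $i=1,\dots,N$*

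$$
\|Y_i-y(t_i)\|+\|P_{i-\frac12}-p(t_{i-\frac12})\|\lesssim C_1h^2+C_2\Theta .
$$

*Proof.* We argue as for Theorem 3.2, with Lemma 4.1 in place of Lemma 3.4. It suffices to bound the residual $L_\kappa(R_hz-Z)$. This residual is the right side of (10), with the additional term $-\gamma\kappa\Pi_h(B(R_hy-y_d))_i$ when $k=2i$.

The estimates (11) and (12) hold on any grid. The factor $|\delta_k^2-\delta_{k-1}^2|$ in (12) is zero for odd $k$ and equals $\frac14|\tau_{i+1}^2-\tau_i^2|$ for $k=2i$. Integration backward from $T$ shows that

$$
\|p''(t)\|+\|Ap'(t)\|\le C_2\qquad\text{for all }t\in[0,T]. \tag{14}
$$

So the terms from (10) contribute $\lesssim C_1h^2+C_2\Theta$.

For the additional term write $R_hy-y_d=(R_h-I)y+g$ with $g=p'-Ap$. By (8),

$$
\sum_i\|(B(R_h-I)y)_i\|\le2Tc_RC_1h^2.
$$

Taylor's formula at $t_i$ gives

$$
\|(Bg)_i\|\le|\tau_{i+1}^2-\tau_i^2|\,\|g'(t_i)\|+\tau^2\int_{t_{i-1}}^{t_{i+1}}\|g''\|\,\mathrm dt .
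$$

We have $\|g'\|\le C_2$ by (14), and $\int_0^T\|g''\|\,\mathrm dt\le C_2$. Therefore $\sum_i\|(Bg)_i\|\le3C_2\Theta$. $\square$

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, the error is $\mathcal O(h^2+\tau^2)$ in each of the following cases:*

1. *The steps satisfy $|\tau_{i+1}-\tau_i|\le c\tau^2$ for $1\le i<N$, with $c$ fixed. This includes uniform grids.*
2. *The nodes are $t_i=\varphi(i/N)$ for a fixed increasing bijection $\varphi:[0,1]\to[0,T]$ of class $C^2$.*
3. *The steps are nondecreasing up to some index and nonincreasing afterwards.*

*Proof.* In the first case $\Theta\le\tau_N^2+c\tau^2\sum_{i<N}(\tau_i+\tau_{i+1})\le(1+2cT)\tau^2$. The second case reduces to the first, because $|\tau_{i+1}-\tau_i|\le\|\varphi''\|_\infty N^{-2}$ and $\tau\ge T/N$. In the third case the sum defining $\Theta$ telescopes on either side of the largest step, so $\Theta\le2\tau^2$. $\square$

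**Remark 4.4.** The first two cases recover [1, Theorem 4.2 and Corollary 4.3]. On uniform grids we obtain second order convergence of (OC CN2) and (OC G1), which was observed numerically but left unproved in [1, Remark 3.8].

## 5 Conclusion

Written as one recurrence, the scheme (OC CN1) is stable with a constant independent of $h$, $\tau$, $T$ and $\nu$. The stability bound involves only the sum of the residuals, so the single residual of size $\mathcal O(\tau^2)$ at the final time does not reduce the order. Under the regularity (7) and the projection estimate (8), this gives the theorem of Apel and Flaig. The constant in the final error bound still depends on $T$ and $\nu$, through the residual and the scaling. As in [1], constraints on the control or the state are not considered.

## References

[1] T. Apel and T. G. Flaig. Crank-Nicolson schemes for optimal control problems with evolution equations. Preprint SPP1253-113, DFG, 2010. Journal version: *SIAM Journal on Numerical Analysis*, 50, 2012.

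[2] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, third edition, 2008.

[3] N. von Daniels, M. Hinze, and M. Vierling. Crank-Nicolson time stepping and variational discretization of control-constrained parabolic optimal control problems. arXiv:1403.3010, 2014.

[4] G. Garai. Continuous two-sided ParaDiag convergence for parabolic optimal control. arXiv:2612.17431, 2026.

[5] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[6] W. W. Hager. Runge-Kutta methods in optimal control and the transformed adjoint system. *Numerische Mathematik*, 87:247–282, 2000.

[7] E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, second edition, 2006.

[8] U. Langer and A. Schafelner. Simultaneous space-time finite element methods for parabolic optimal control problems. arXiv:2103.01688, 2021.

[9] U. Langer, O. Steinbach, F. Tröltzsch, and H. Yang. Unstructured space-time finite element methods for optimal control of parabolic equations. *SIAM Journal on Scientific Computing*, 43, 2021.

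[10] B. Li, J. Liu, and M. Xiao. A new multigrid method for unconstrained parabolic optimal control problems. *Journal of Computational and Applied Mathematics*, 326:358–373, 2017.

[11] D. Meidner and B. Vexler. A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part I: Problems without control constraints. *SIAM Journal on Control and Optimization*, 47(3):1150–1177, 2008.

[12] D. Meidner and B. Vexler. A priori error analysis of the Petrov-Galerkin Crank-Nicolson scheme for parabolic optimal control problems. *SIAM Journal on Control and Optimization*, 49(5):2183–2211, 2011.

[13] V. Thomée. *Galerkin Finite Element Methods for Parabolic Problems*. Springer, second edition, 2006.

[14] M. F. Wheeler. A priori $L_2$ error estimates for Galerkin approximations to parabolic partial differential equations. *SIAM Journal on Numerical Analysis*, 10:723–759, 1973.
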